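# A Short Proof of a Corrected Convergence Theorem for Two Three-Term Liu–Storey Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahpeymaii and Rostami state that their conjugate gradient methods N3TCG and MN3TCG satisfy $\liminf\|g_k\|=0$ under a nonmonotone Armijo line search. As printed, this statement is false: with backtracking from the unit step, N3TCG can circle a hexagon on a smooth coercive function. We give a short, self-contained proof of the conclusion under three conditions that the original argument uses tacitly: the first trial steps are not too short, the accepted steps are not too long, and the parameter $t_k$ is bounded. The objective need only be bounded below, with Lipschitz gradient on the initial level set. With the first trial step $|g_k^Td_k|/\|d_k\|^2$, the three conditions are automatic for N3TCG, and also for MN3TCG once one "min" in its definition is changed to "max". Counterexamples show that none of the three can be dropped.

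**Keywords.** Unconstrained optimization, Conjugate gradient methods, Nonmonotone line search, Global convergence, Counterexamples.

**MSC.** 65K05; 90C26; 90C30.

## 1 Introduction

We study the problem of minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ by an iteration
$$x_{k+1}=x_k+\alpha_kd_k .$$
Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm is Euclidean, and we put
$$p_k:=-g_k^Td_k,\qquad \delta_k:=\frac{p_k}{\|d_k\|}.$$
Thus $\delta_k$ is the rate at which $f$ decreases along the unit vector in the direction $d_k$.

The step-size is subject to the nonmonotone Armijo condition [1]
$$f(x_k+\alpha_kd_k)\le R_k-\rho\alpha_kp_k,\qquad 0<\rho<1, \tag{1}$$
where, for a fixed integer $N\ge0$ and weights $\eta_k\in[0,1]$,
$$R_k:=\eta_kF_k+(1-\eta_k)f_k,\qquad F_k:=\max_{0\le j\le\min\{k,N\}}f_{k-j}.$$
We use only that $f_k\le R_k\le F_k$.

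Rahpeymaii and Rostami [11] added a third term to the Liu–Storey direction [9], obtaining the methods N3TCG and MN3TCG. Their Theorem 1 asserts that, for both, (1) implies $\liminf\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz near it. Their proof has three gaps.

1. It quotes a Zoutendijk-type lemma from [3]. This needs a lower bound on the steps, but [11] gives no rule for choosing among the steps that satisfy (1).
2. It bounds $\|d_k\|$ by reference to Lemma 3.1 of Zhang, Zhou and Li [13], whose proof uses $s_k\to0$. That limit follows from the line search of [13], but not from (1).
3. It uses $|t_k|\le\tau_2$ in a case where the definition of $t_k$ gives only $t_k\le\tau_2$.

We show that each gap corresponds to a counterexample, so **the theorem cannot be proved as printed**. We prove it with the three missing hypotheses supplied, the second in a weakened form, and with weaker assumptions on $f$.

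The closest earlier work is [13], whose three-term direction coincides with that of N3TCG. Under monotone Armijo-type searches, that method was studied further by Sun and Liu [12] and by Li and Zhou [7]. The abstract of [7], which is all we have seen of it, refers to the standard Armijo condition; by Example 2 below, such a result must restrict the trial steps or the parameters. The use of steps of order $p_k/\|d_k\|^2$ to control conjugate gradient directions goes back to Grippo and Lucidi [6]. The reference value $F_k$ is due to Grippo, Lampariello and Lucidi [5]. Grapiglia and Sachs [4] give short proofs for nonmonotone searches, assuming $\|d_k\|=O(\|g_k\|)$.

Our two lemmas are known in substance and are proved here in full. The simplification lies in the final step. The argument of [11, 13] supposes that the gradients stay away from zero, bounds them above, bounds the directions by induction, and then derives a contradiction. We instead evaluate one inequality at the indices where $\delta_k$ reaches a new minimum. No bound on the gradients or directions, no Zoutendijk series and no compactness of the level set is needed.

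Section 2 describes the methods and the three conditions. Section 3 contains the whole convergence proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Motivation and Properties

Both methods of [11] take $d_0=-g_0$ and
$$d_k=-g_k+\frac{(g_k^Ty_{k-1})\,d_{k-1}-t_k\,(g_k^Td_{k-1})\,y_{k-1}}{p_{k-1}},\qquad k\ge1. \tag{2}$$
N3TCG has $t_k=1$. For MN3TCG, fix $\xi\in(0,1)$ and $\tau_2\le1\le\tau_1$, and let
$$\Gamma_k:=\|y_{k-1}\|-d_{k-1}^Ty_{k-1},\qquad \tilde t_k:=1+\frac{2(1-\xi)p_{k-1}}{\Gamma_k},\qquad \pi_k:=(g_k^Td_{k-1})(g_k^Ty_{k-1}).$$
Then
$$t_k:=\begin{cases}1,&\Gamma_k=0,\\ \min\{\tau_1,\max\{1,\tilde t_k\}\},&\Gamma_k\ne0,\ \pi_k\ge0,\\ \min\{\tau_2,\min\{1,\tilde t_k\}\},&\Gamma_k\neq0,\ \pi_k<0.\end{cases} \tag{3}$$
The last line of (3) has no lower bound. Replacing it by $\max\{\tau_2,\min\{1,\tilde t_k\}\}$, which may be what was intended, gives $t_k\in[\tau_2,\tau_1]$. We call this variant *safeguarded* MN3TCG. All three methods satisfy
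$$(t_k-1)\pi_k\ge0. \tag{4}$$

The step-size is found by *backtracking*. Given $\sigma\in(0,1)$ and a first trial step $\bar\alpha_k>0$, we let $\alpha_k$ be the first of $\bar\alpha_k,\sigma\bar\alpha_k,\sigma^2\bar\alpha_k,\dots$ that satisfies (1). The three conditions are as follows.

- **(C1)** $\bar\alpha_k\ge a\,p_k/\|d_k\|^2$ for some constant $a>0$.
- **(C2)** $\|s_k\|\le b\,\delta_k+\varepsilon_k$ for some constant $b\ge0$ and some sequence $0\le\varepsilon_k\to0$.
- **(C3)** $\sup_k|t_k|<\infty$.

**Remark 1.** Lemma 1 below and the Cauchy–Schwarz inequality give $p_k\le\|d_k\|^2$. Hence (C1) holds whenever $\bar\alpha_k$ is bounded away from zero, for instance when $\bar\alpha_k=1$.

Condition (C2) holds whenever $s_k\to0$, which is what [11] uses. It also holds, with $\varepsilon_k=0$, whenever $\bar\alpha_k\le b\,p_k/\|d_k\|^2$. So the choice $\bar\alpha_k=p_k/\|d_k\|^2$ guarantees both (C1) and (C2).

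Condition (C3) always holds for N3TCG and for safeguarded MN3TCG.

## 3 Convergence Analysis

We suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point. The following assumptions are implied by those of [11].

**Assumption 3.1** The function $f$ is bounded below.

**Assumption 3.2** There is $L>0$ such that $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z$ in $\mathcal L:=\{x: f(x)\le f_0\}$.

**Lemma 1.** If (2) and (4) hold, then $p_k\ge\|g_k\|^2$ for all $k$.

*Proof.* We have $p_0=\|g_0\|^2$. If $p_{k-1}>0$, then (2) and (4) give
$$p_k=\|g_k\|^2+(t_k-1)\pi_k/p_{k-1}\ge\|g_k\|^2. \qquad\square$$

In particular $\delta_k>0$, and backtracking terminates because $R_k\ge f_k$. By (1), $f_{k+1}\le F_k$. Hence $F_k$ is nonincreasing and every iterate lies in $\mathcal L$.

**Lemma 2.** If, in addition, Assumptions 3.1 and 3.2 and (C1) hold, then $\inf_k\delta_k=0$.

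*Proof.* Suppose that $\alpha_k<\bar\alpha_k$, and let $\varphi(\alpha)=f(x_k+\alpha d_k)-f_k+\rho\alpha p_k$. Then $\varphi(0)=0$ and $\varphi'(0)<0$, while $\varphi(\alpha_k/\sigma)>0$ because that step was rejected. So a minimizer $\alpha^*$ of $\varphi$ on $[0,\alpha_k/\sigma]$ is interior, and $x_k+\alpha^*d_k\in\mathcal L$. Therefore
$$(1-\rho)p_k=\varphi'(\alpha^*)-\varphi'(0)\le L(\alpha_k/\sigma)\|d_k\|^2 .$$
Together with (C1), this gives $\alpha_kp_k\ge\kappa\delta_k^2$ for all $k$, where $\kappa=\min\{a,\sigma(1-\rho)/L\}$. Applying (1) at the indices $k,\dots,k+N$, we obtain
$$F_{k+N+1}\le F_k-\rho\kappa\min_{k\le j\le k+N}\delta_j^2. \tag{5}$$
Since $F_k$ is bounded below, $\inf_k\delta_k=0$. $\square$

**Theorem 1.** Let $d_k$ be generated by N3TCG or MN3TCG, or more generally by (2) with any $t_k$ satisfying (4). Let $\alpha_k$ be obtained by backtracking on (1). If Assumptions 3.1 and 3.2 and (C1)–(C3) hold, then
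$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Put $M=L(1+\sup_k|t_k|)$. By Lemma 1, formula (2) and the Cauchy–Schwarz inequality,
$$\|g_k\|\le\frac{p_k}{\|g_k\|}=\delta_k\frac{\|d_k\|}{\|g_k\|}\le\delta_k\Big(1+M\frac{\|s_{k-1}\|}{\delta_{k-1}}\Big). \tag{6}$$
By Lemma 2, the positive sequence $\delta_k$ reaches a new minimum infinitely often, and it tends to zero along those indices. At such an index $\delta_k<\delta_{k-1}$, so (6) and (C2) give
$$\|g_k\|\le(1+Mb)\,\delta_k+M\varepsilon_{k-1}\longrightarrow0. \qquad\square$$

By Remark 1, when $\bar\alpha_k=p_k/\|d_k\|^2$ the theorem applies to N3TCG and safeguarded MN3TCG under Assumptions 3.1 and 3.2 alone.

**Remark 2.** If the hypotheses of Theorem 1 hold with $\varepsilon_k\equiv0$, then even $\sum_k\|g_k\|^2<\infty$. Indeed, (6) gives $\|g_j\|\le(1+Mb)\delta_j$ for all $j$, and $\delta_j\le\|g_j\|$ gives $\|g_{j+1}\|\le(1+Lb)\|g_j\|$. Thus $\|g_{k+N}\|\le(1+Lb)^N(1+Mb)\min_{k\le j\le k+N}\delta_j$, and it remains to sum (5) over $k$.

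## 4 Counterexamples

In each example $f$ is coercive and has a globally Lipschitz gradient, so the assumptions of [11] hold. Two of (C1)–(C3) hold as well, and yet $\inf_k\|g_k\|>0$. The examples work for every $N$ and every choice of the weights $\eta_k$.

Prescribing a cycling orbit and then fitting a function to it is the approach of Powell [10] and Dai [2]. Interpolation by shrinking bump functions is also standard; see [8] for a recent use.

**Example 1 ((C1) cannot be dropped).** Take $f(x)=x^2/2$ on $\mathbb R$, $x_0=1$ and $\bar\alpha_k=(1-\rho)2^{-k-1}$. N3TCG gives $d_k=-x_k$. Every first trial step is accepted, since $\bar\alpha_k\le2(1-\rho)$. Then $s_k\to0$, but
$$g_k=\prod_{j<k}(1-\bar\alpha_j)\ge1-\sum_j\bar\alpha_j=\rho .$$

**Example 2 ((C2) cannot be dropped).** Let $\bar\alpha_k=1$, $\sigma=2/3$ and $\rho\le23/95$; this includes the value $\rho=0.01$ used in [11]. We construct $f\in C^\infty(\mathbb R^2)$ on which N3TCG has $\|g_k\|=1$ for all $k\ge1$.

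*The orbit.* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. Let $\omega=e^{2\pi i/3}$. For $k\ge1$ put
$$g_k=\omega^k,\qquad d_k=(-1+ic_k)\omega^k,\qquad c_k=\tfrac{\sqrt3}{5}+20\left(-\tfrac32\right)^k,\qquad \alpha_k=\left(\tfrac23\right)^k .$$
Then $p_k=1$, $\langle g_{k+1},y_k\rangle=\frac32$ and $\langle g_{k+1},d_k\rangle=\frac12(1+\sqrt3c_k)$. These vectors satisfy (2) with $t_{k+1}=1$, because $c_{k+1}=\frac12(\sqrt3-3c_k)$ and, for real $c$,
$$-\omega+\tfrac32(-1+ic)-\tfrac12(1+\sqrt3c)(\omega-1)=\Big(-1+\tfrac i2(\sqrt3-3c)\Big)\omega .$$
For $k\ge1$ define
$$x_k=v_k+B\left(\tfrac23\omega\right)^k,\qquad v_k=20i\omega(-\omega)^k,\qquad B=\tfrac3{95}(23+i\sqrt3).$$
The points $v_k$ run through the vertices of a regular hexagon of radius $20$, and $0.72<|B|<0.73$. We have $x_{k+1}-x_k=\alpha_kd_k$, since $\omega(-\omega-1)=1$ and $B(\frac23\omega-1)=-1+i\frac{\sqrt3}5$.

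To start the orbit, take $g_0=-i\omega/c_1$, $x_0=x_1+g_0$ and $\alpha_0=1$. Since $g_0\perp g_1$, formula (2) gives $d_1=-g_1-c_1^2g_0=(-1+ic_1)\omega$, as required.

*The function.* Using cutoff functions, choose a smooth $f$ such that
$$f(x)=\langle\omega^j,x-v_j\rangle\ \text{ for }|x-v_j|\le1\ \ (j=1,\dots,6),\qquad f(x)=|x|^2\ \text{ for }|x|\ge22 .$$
These seven closed sets are disjoint.

We have $0<|g_0|<1/29$, so $0.4<|x_0-v_1|<0.6$. The points $x_7,x_{13},\dots$ lie within $0.1$ of $v_1$. Hence a small disc about $x_0$ contains no other iterate, and we modify $f$ inside it so that $f(x_0)=1$ and $\nabla f(x_0)=g_0$. For $k\ge1$,
$$\nabla f(x_k)=g_k,\qquad f_k=\left(\tfrac23\right)^k\operatorname{Re}B=\tfrac{69}{95}\left(\tfrac23\right)^k .$$

*The line search.* The unit step is accepted at $k=0$, since $f_1=46/95<1-\rho|g_0|^2$. For $k\ge1$, the step $\alpha_k$ satisfies (1), since $f_k-f_{k+1}=\frac{23}{95}\alpha_kp_k$.

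All earlier trial points have the form $x_k+\lambda s_k$ with $\lambda\ge\frac32$. Now $|x_k|<22$, while
$$\left|x_k+\tfrac32s_k\right|\ge\left|\tfrac32v_{k+1}-\tfrac12v_k\right|-2=10\sqrt7-2>22 .$$
By convexity of the norm, all these trial points have modulus greater than $22$. There $f>1\ge R_k$, so they are rejected. Thus N3TCG generates exactly this orbit.

Safeguarded MN3TCG generates the same orbit, and so does the printed MN3TCG with the admissible value $\tau_2=1$. The value of $t_1$ is irrelevant, because $\langle g_1,d_0\rangle=0$. For $k\ge1$, the number $m=\langle g_{k+1},d_k\rangle$ satisfies $|m|>20$, and
$$\pi_{k+1}=\tfrac32m,\qquad \Gamma_{k+1}=\sqrt3-1-m .$$
So $\tilde t_{k+1}<1$ when $\pi_{k+1}>0$, and $\tilde t_{k+1}>1$ when $\pi_{k+1}<0$. In both cases $t_{k+1}=1$.

**Example 3 ((C3) cannot be dropped).** Let $\bar\alpha_k=p_k/\|d_k\|^2$, and let $\rho,\sigma,\xi,\tau_1,\tau_2$ be any admissible parameters. We construct $f:\mathbb R^3\to\mathbb R$ on which MN3TCG, with (3) as printed, has $\|g_k\|\ge6$ for all $k$.

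*The orbit.* We choose vectors $g_k$, with $d_k$ determined by (2) and (3), such that for $k\ge1$
$$\|g_k\|\ge6,\qquad \delta_k\le\delta_{k-1}/4,\qquad \text{the projection of $d_k$ on $g_k^\perp$ has norm greater than }1. \tag{7}$$
Start with $g_0=25e_1$ and $g_1=6e_2$. Then $\delta_0=25$ and $d_1=-6e_2-\frac{36}{25}e_1$, so (7) holds for $k=1$.

Suppose (7) holds for $k$. Since $g_k^\perp$ is a plane, for each small $\nu\in(0,1)$ there is a unit vector $u\perp g_k$ with $u^Td_k=1+\nu$. Put $r=\delta_k/5$ and $g_{k+1}=g_k+ru$. As $p_k=\delta_k\|d_k\|>5r$, we get
$$g_{k+1}^Ty_k=r^2,\qquad g_{k+1}^Td_k=-p_k+r(1+\nu)<-3r,\qquad \Gamma_{k+1}=-r\nu .$$
The last line of (3) applies, and $t_{k+1}\to-\infty$ as $\nu\to0$. By (2),
$$d_{k+1}=-\lambda u+O(1),\qquad\text{with }\lambda\to+\infty .$$
Hence $\|d_{k+1}\|\to\infty$ and $\delta_{k+1}\to r$. Since $\|g_{k+1}\|^2=\|g_k\|^2+r^2$, the squared norm of the projection in (7),
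$$\|d_{k+1}\|^2\big(1-\delta_{k+1}^2/\|g_{k+1}\|^2\big),$$
also tends to infinity. A sufficiently small $\nu$ therefore gives (7) for $k+1$.

Set $x_0=0$ and $s_k=\bar\alpha_kd_k$, so that $\|s_k\|=\delta_k$ and $g_k^Ts_k=-\delta_k^2$. By (7), the limits $x_*=\lim x_k$ and $g_*=\lim g_k$ exist, and
$$\|x_k-x_*\|<34,\qquad \|g_k-g_*\|=O(\delta_k),\qquad h_k:=\sum_{j\ge k}(g_*-g_j)^Ts_j=O(\delta_k^2).$$
Also $\|x_j-x_k\|\ge\frac23\delta_k$ for $j>k$. So the balls with centres $x_k$ and radii $\delta_k/3$ are disjoint.

*The function.* Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Define
$$f(x)=g_*^T(x-x_*)+\max\{0,\|x-x_*\|-34\}^2+\sum_{k\ge0}\chi\Big(\frac{3(x-x_k)}{\delta_k}\Big)\big[h_k+(g_k-g_*)^T(x-x_k)\big].$$
The summands have disjoint supports. Their values, gradients and Hessians are $O(\delta_k^2)$, $O(\delta_k)$ and $O(1)$ respectively, uniformly in $k$. The series therefore converges in $C^1$, and its partial sums have uniformly Lipschitz gradients. It follows that $f$ has a globally Lipschitz gradient, and the quadratic term makes it coercive.

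*The line search.* By construction, $\nabla f(x_k)=g_k$ and $f_k=\sum_{j\ge k}\delta_j^2$. Thus $f_{k+1}=f_k-\bar\alpha_kp_k$, and every first trial step is accepted. So MN3TCG generates this orbit, and (C1) and (C2) hold by Remark 1.

## 5 Conclusions

The convergence theorem of [11] is false as printed and true under (C1)–(C3), none of which can be omitted. The corrected theorem follows from sufficient descent, the basic Armijo estimate, and inequality (6) evaluated at the successive minima of $\delta_k$. To guarantee the three conditions in an implementation, it is enough to backtrack from $|g_k^Td_k|/\|d_k\|^2$ and, for MN3TCG, to safeguard $t_k$ from below.
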